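# A Direct Proof of the QPCert Certificate Against Data Poisoning and Backdoor Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who perturbs training features can change what a model predicts. QPCert, due to Gosch et al. (2025), rules this out for a kernel support vector machine, and hence for an infinitely wide (graph) neural network, whenever a certain mixed-integer linear program has a positive optimum. The known proof passes through convexity, Slater's constraint qualification, an equivalence theorem from bilevel optimization, and an exchange of Lagrange multipliers. We prove the same theorem, with the same program and constants, without these steps. From any retrained model we write down a feasible point of the program whose objective value is that model's signed prediction. The only fact from optimization we use is that a function on an interval can have a nonzero derivative at a minimizer only at the appropriate endpoint.

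## 1 Introduction

Small changes to training data can steer a classifier toward wrong predictions (Biggio et al., 2012), and heuristic defenses can be defeated by adaptive attacks (Koh et al., 2022). A *robustness certificate* instead proves that no admissible corruption changes a given prediction. Since the guarantee rests on that proof, the proof should be easy to audit.

Gosch et al. (2025) introduced QPCert, a white-box certificate against feature poisoning and backdoors for wide Graph Neural Networks (GNNs). They replace the network by a Support Vector Machine (SVM) with its Neural Tangent Kernel (NTK), and bound the worst-case prediction by a Mixed-Integer Linear Program (MILP). Their main result, Theorem 3.3 of that paper, says that a positive optimum implies robustness. They reach it by transforming a bilevel problem in several stages, all but the last of which preserve the optimal value. The theorem, however, asserts only an inequality. Can that inequality be verified directly?

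We show that it can. Once the attack and the retrained SVM are fixed, every remaining variable of the MILP has an explicit admissible value. Table 1 compares the two arguments.

**Table 1:** Ingredients of the two proofs. Numbers and letters refer to Gosch et al. (2025).

| Task | Original proof | This proof |
|---|---|---|
| Obtain multipliers | Convexity lemma, Slater lemma, Karush–Kuhn–Tucker (KKT) theorem (App. G) | Positive and negative parts of a derivative |
| Remove the inner problem | Theorem of Dempe & Dutta (2012) (Prop. 3.1) | Not needed |
| Justify the big-$M$ constraints | Termwise estimate, then exchange of multipliers at an optimum (Prop. 3.2, App. H) | The termwise estimate alone |
| Compare objective values | Chain of intermediate programs | Substitution of one point |

Our **contributions** are:

**(i)** We give an elementary proof of the QPCert theorem at full strength, invoking no external result (Sec. 3).

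**(ii)** We show that the MILP encodes exactly the two facts this proof uses, so the omitted machinery contributes nothing to the certificate (Sec. 4).

The theorem, the MILP and its constants are due to Gosch et al. (2025), and the first-order condition we use is classical. Our contribution is the shorter route between them. Sec. 5 gives detailed credit.

**Notation.** Vectors and matrices are set in bold. We write $[m]=\{1,\dots,m\}$ and $z_+=\max(z,0)$, and $\mathbb{1}[\cdot]$ is the indicator function.

## 2 Preliminaries

Consider a graph whose first $m$ nodes carry labels $y_i\in\{\pm1\}$. Fix a test node $t$ and let $I=[m]\cup\{t\}$.

**Perturbation Model.** An adversary $\mathcal A$ modifies node features and leaves the labels unchanged. This replaces the clean kernel matrix $\mathbf Q$ by some $\widetilde{\mathbf Q}$ in a nonempty set $\mathcal A(\mathbf Q)$. Being a kernel matrix, it satisfies $\widetilde Q_{ij}=\widetilde Q_{ji}$ for $i,j\in[m]$. As in the original theorem, we are given real bounds valid for every $\widetilde{\mathbf Q}\in\mathcal A(\mathbf Q)$:

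$$
L_{ij}\le \widetilde Q_{ij}\le U_{ij}\qquad \forall i\in I,\ j\in[m]. \tag{1}
$$

We assume nothing else about $\mathcal A$. In particular, row $t$ may be computed after training and after a trigger is inserted, so inductive learning and backdoor attacks are included.

**Learning Setup.** For $C>0$, the SVM without bias is trained by minimizing

$$
D(\boldsymbol\alpha)=-\sum_{i=1}^m\alpha_i+\frac12\sum_{i,j=1}^m y_iy_j\alpha_i\alpha_j\widetilde Q_{ij}
\qquad\text{over }\boldsymbol\alpha\in[0,C]^m. \tag{2}
$$

Let $\mathcal S(\widetilde{\mathbf Q})$ be the set of minimizers, which is nonempty by compactness. The prediction at $t$ is

$$
p_t(\boldsymbol\alpha,\widetilde{\mathbf Q})=\sum_{j=1}^m y_j\alpha_j\widetilde Q_{tj}.
$$

Let $\sigma$ be the sign of the clean prediction. Node $t$ is *certifiably robust* if $\sigma\,p_t(\boldsymbol\alpha,\widetilde{\mathbf Q})>0$ for all $\widetilde{\mathbf Q}\in\mathcal A(\mathbf Q)$ and all $\boldsymbol\alpha\in\mathcal S(\widetilde{\mathbf Q})$.

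**The QPCert Program.** The MILP $P(\mathbf Q)$ of Gosch et al. (2025) is given below, with their binary vector $\mathbf t$ renamed $\mathbf r$. Constraint (3a) ranges over $i\in I$ and $j\in[m]$, and the others over $i\in[m]$.

$$
\begin{aligned}
\min_{\boldsymbol\alpha,\mathbf u,\mathbf v,\mathbf s,\mathbf r,\mathbf Z}\quad &\sigma\sum_{j=1}^m y_jZ_{tj}\\
\text{s.t.}\quad
&\alpha_jL_{ij}\le Z_{ij}\le\alpha_jU_{ij}, &&\text{(3a)}\\
&\textstyle\sum_{j=1}^m y_iy_jZ_{ij}-1-u_i+v_i=0, &&\text{(3b)}\\
&0\le\alpha_i\le C,\quad u_i,v_i\ge0,\quad s_i,r_i\in\{0,1\}, &&\text{(3c)}\\
&\alpha_i\le C(1-s_i),\quad C-\alpha_i\le C(1-r_i), &&\text{(3d)}\\
&u_i\le M_{u_i}s_i,\quad v_i\le M_{v_i}r_i. &&\text{(3e)}
\end{aligned}
$$

The big-$M$ constants are any numbers satisfying

$$
\begin{aligned}
M_{u_i}&\ge C\sum_{j:\,y_j=y_i}(U_{ij})_+ + C\sum_{j:\,y_j\ne y_i}(-L_{ij})_+-1,\\
M_{v_i}&\ge C\sum_{j:\,y_j\ne y_i}(U_{ij})_+ + C\sum_{j:\,y_j= y_i}(-L_{ij})_++1.
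\end{aligned} \tag{4}
$$

These are the original conditions, with the cases $y_i=\pm1$ merged. We denote the optimal value of $P(\mathbf Q)$ by $P^*$.

## 3 QPCert: A Direct Proof

Fix any attack $\widetilde{\mathbf Q}\in\mathcal A(\mathbf Q)$ and any retrained model $\boldsymbol\alpha\in\mathcal S(\widetilde{\mathbf Q})$. The proof has two steps: **(1)** we relate $\boldsymbol\alpha$ to the signs of the partial derivatives of $D$; **(2)** we use these derivatives to extend $\boldsymbol\alpha$ to a feasible point of $P(\mathbf Q)$.

**A Sign Rule.** For $i\in[m]$, let

$$
g_i=\sum_{j=1}^m y_iy_j\alpha_j\widetilde Q_{ij}-1. \tag{5}
$$

By symmetry of the kernel, $g_i=\partial D/\partial\alpha_i$ at $\boldsymbol\alpha$. If $g_i>0$ and $\alpha_i>0$, a small decrease of $\alpha_i$ stays in $[0,C]^m$ and lowers $D$. If $g_i<0$ and $\alpha_i<C$, a small increase does the same. Both contradict minimality, so

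$$
g_i>0\ \Rightarrow\ \alpha_i=0,\qquad\qquad g_i<0\ \Rightarrow\ \alpha_i=C. \tag{6}
$$

**A Feasible Point.** Keep $\boldsymbol\alpha$ and set

$$
Z_{ij}=\alpha_j\widetilde Q_{ij},\qquad s_i=\mathbb 1[g_i>0],\qquad r_i=\mathbb 1[g_i<0],\qquad u_i=g_is_i,\qquad v_i=-g_ir_i. \tag{7}
$$

We check the constraints in order.

- (3a) is Eq. (1) multiplied by $\alpha_j\ge0$.
- (3b) holds because $u_i-v_i=g_i(s_i+r_i)=g_i$.
- (3c) holds by construction.
- (3d) follows from Eq. (6): if $s_i=1$ then $\alpha_i=0$, and if $r_i=1$ then $\alpha_i=C$. An inequality whose indicator is zero is part of $0\le\alpha_i\le C$.
- For (3e), Eq. (1) and $0\le\alpha_j\le C$ give $-C(-L_{ij})_+\le Z_{ij}\le C(U_{ij})_+$. Insert this into
$$
g_i=\sum_{j:\,y_j=y_i}Z_{ij}-\sum_{j:\,y_j\ne y_i}Z_{ij}-1.
$$
By Eq. (4), we get $g_i\le M_{u_i}$ and $-g_i\le M_{v_i}$. Multiplying by $s_i$ and $r_i$, respectively, gives (3e).

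The point is therefore feasible. Its objective value is $\sigma\sum_j y_j\alpha_j\widetilde Q_{tj}=\sigma\,p_t(\boldsymbol\alpha,\widetilde{\mathbf Q})$, which must be at least $P^*$. As $\widetilde{\mathbf Q}$ and $\boldsymbol\alpha$ were arbitrary, this completes the proof of the following theorem.

**Theorem 3.1 (MILP Certificate; Gosch et al., 2025, Theorem 3.3).** *Under Eqs. (1) and (4), every $\widetilde{\mathbf Q}\in\mathcal A(\mathbf Q)$ and every $\boldsymbol\alpha\in\mathcal S(\widetilde{\mathbf Q})$ satisfy*

$$
\sigma\,p_t(\boldsymbol\alpha,\widetilde{\mathbf Q})\ \ge\ P^*.
$$

*In particular, if $P^*>0$, then $t$ is certifiably robust against $\mathcal A$.* $\qquad\square$

## 4 Discussion

**Does the Short Proof Lose Anything?** No. The feasibility check uses only the kernel bounds and the sign rule, and the MILP retains no other information about training. We make this precise below and prove it in App. A. Theorem 3.1 does not depend on it.

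**Proposition 4.1 (Value of the MILP).** *$P^*$ is the minimum of $\sigma\,p_t(\boldsymbol\alpha,\mathbf K)$ over all $\boldsymbol\alpha\in[0,C]^m$ and $\mathbf K\in\mathbb R^{I\times[m]}$ that satisfy Eqs. (1) and (6), with $\mathbf K$ replacing $\widetilde{\mathbf Q}$ in Eqs. (1) and (5). No symmetry or semidefiniteness is required of $\mathbf K$.*

**How General Is the Argument?** It covers every $C>0$ and every minimizer, whether or not the minimizer is unique. It also applies unchanged to indefinite kernels and to points that are only local minimizers in each coordinate. The constants may be set to equality in Eq. (4), even when a small $C$ makes $M_{u_i}$ negative. Finally, the sign rule shows that the dual model in Eq. (2) agrees with primal soft-margin training (App. B), so that reading of the theorem needs no duality theorem either.

**Does It Cover Multiple Classes?** Yes, because Sec. 3 never uses how $\sigma$ was chosen. For each class $c$, form the program and its constants with the one-versus-all labels of $c$. Let $\ell_c$ be its value for $\sigma=1$, and let $-h_c$ be its value for $\sigma=-1$. Every poisoned score of class $c$ then lies in $[\ell_c,h_c]$. Hence the predicted class $c^*$ is robust whenever $\ell_{c^*}>\max_{c\ne c^*}h_c$, which is the procedure described in App. F of Gosch et al. (2025).

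**What Is Needed to Apply It to a Network?** Theorem 3.1, like the original, concerns a kernel SVM with given kernel bounds. Applying it to a particular GNN requires bounds on that network's NTK, together with the infinite-width equivalence to an SVM (Chen et al., 2021; Gosch et al., 2025, App. D). These are separate results, as is the tightness of the NTK bounds. Neither proof of the MILP theorem uses them, and we do not revisit them.

## 5 Related Work

**White-Box Poisoning Certificates.** The closest work is Gosch et al. (2025), and we know of no other proof of their theorem. Our estimate for (3e) is the one in their App. H. That appendix also sets one of $u_i,v_i$ to zero according to the sign of $g_i$. There, this choice adjusts multipliers whose existence was established beforehand. Here it defines them, which is why the earlier steps can be dropped.

Sabanayagam et al. (2025) certify against label flipping, again through Slater's condition and Dempe & Dutta (2012). For the same threat, Mohgaonkar et al. (2026) avoid the inner problem when $C\max_i\sum_j|Q_{ij}|\le1$, a regime in which all dual variables can be set to $C$. Our argument places no restriction on $C$. Sosnin et al. (2026) obtain a different certificate by encoding a whole training run in a mixed-integer quadratically constrained program.

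**KKT Reformulations.** Mei & Zhu (2015) replace SVM training by its KKT system in order to construct attacks. Dempe & Dutta (2012) study when such replacements preserve the solutions of a bilevel program. Xia et al. (2020) turn quadratic programs into MILPs using the necessity of the KKT conditions over polyhedra, together with Hoffman bounds on the multipliers. That necessity theorem could replace Slater's condition in the original proof, but it is itself a general existence theorem for multipliers, which Eq. (7) makes unnecessary.

**Box Constraints and Interval Data.** Eq. (6) is the classical first-order condition on a box. It underlies the derivative-sign branching of Hansen et al. (1993) and the projected-gradient test for SVMs of Hsieh et al. (2008). Splitting a number into positive and negative parts with a binary indicator is the standard MILP encoding of a ReLU (Fischetti & Jo, 2018). Recovering a matrix from interval constraints, as in App. A, is in the spirit of Oettli & Prager (1964).

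## 6 Conclusion

The QPCert theorem follows from a one-variable sign rule and the substitution of one explicit point. The same argument suggests how to justify tighter certificates: any constraint satisfied by all the points in Eq. (7) can be added to the program without affecting soundness.

## References

- B. Biggio, B. Nelson, P. Laskov. Poisoning attacks against support vector machines. *ICML*, 2012.
- C. Burges, D. Crisp. Uniqueness of the SVM solution. *NeurIPS*, 1999.
- Y. Chen, W. Huang, L. Nguyen, T.-W. Weng. On the equivalence between neural network and support vector machine. *NeurIPS*, 2021.
- S. Dempe, J. Dutta. Is bilevel programming a special case of a mathematical program with complementarity constraints? *Mathematical Programming* 131, 2012.
- M. Fischetti, J. Jo. Deep neural networks and mixed integer linear optimization. *Constraints* 23, 2018.
- L. Gosch, M. Sabanayagam, D. Ghoshdastidar, S. Günnemann. Provable robustness of (graph) neural networks against data poisoning and backdoor attacks. *TMLR*, 2025. arXiv:2407.10867.
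- P. Hansen, B. Jaumard, M. Ruiz, J. Xiong. Global minimization of indefinite quadratic functions subject to box constraints. *Naval Research Logistics* 40(3), 1993.
- C.-J. Hsieh, K.-W. Chang, C.-J. Lin, S. S. Keerthi, S. Sundararajan. A dual coordinate descent method for large-scale linear SVM. *ICML*, 2008.
- P. W. Koh, J. Steinhardt, P. Liang. Stronger data poisoning attacks break data sanitization defenses. *Machine Learning* 111, 2022.
- S. Mei, X. Zhu. Using machine teaching to identify optimal training-set attacks on machine learners. *AAAI*, 2015.
- A. Mohgaonkar, L. Gosch, M. Sabanayagam, D. Ghoshdastidar, S. Günnemann. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416, 2026.
- W. Oettli, W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numerische Mathematik* 6, 1964.
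- M. Sabanayagam, L. Gosch, S. Günnemann, D. Ghoshdastidar. Exact certification of (graph) neural networks against label poisoning. *ICLR*, 2025. arXiv:2412.00537.
- P. Sosnin, J. Knapp, F. Kennedy, J. Collyer, C. Tsay. Exact certification of data-poisoning attacks using mixed-integer programming. arXiv:2602.16944, 2026.
- W. Xia, J. Vera, L. F. Zuluaga. Globally solving nonconvex quadratic programs via linear integer programming techniques. *INFORMS Journal on Computing* 32, 2020. arXiv:1511.02423.

## A Proof of Proposition 4.1

Let $(\boldsymbol\alpha,\mathbf K)$ satisfy the conditions of the proposition. The verification of Eq. (7) uses only Eqs. (1), (4), (5), (6) and $\boldsymbol\alpha\in[0,C]^m$. It therefore gives a feasible point of $P(\mathbf Q)$ with objective value $\sigma\,p_t(\boldsymbol\alpha,\mathbf K)$.

Conversely, take any feasible point of $P(\mathbf Q)$. Set $K_{ij}=Z_{ij}/\alpha_j$ if $\alpha_j>0$, and $K_{ij}=L_{ij}$ otherwise. In the second case, (3a) forces $Z_{ij}=0$. Thus $Z_{ij}=\alpha_jK_{ij}$ and $L_{ij}\le K_{ij}\le U_{ij}$ in both cases, and the objective value is $\sigma\,p_t(\boldsymbol\alpha,\mathbf K)$.

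With $g_i$ computed from $\mathbf K$, constraint (3b) reads $g_i=u_i-v_i$. If $g_i>0$, then $u_i>0$, so $s_i=1$ by (3e) and $\alpha_i=0$ by (3d). If $g_i<0$, then $v_i>0$, so $r_i=1$ and $\alpha_i=C$. Hence Eq. (6) holds.

The two problems thus have the same set of objective values. The minimum is attained because the feasible set of $P(\mathbf Q)$ is nonempty and compact. $\square$

## B The Primal Soft-Margin Problem

For completeness, we recover the standard link between primal and dual training, including uniqueness of the primal solution (cf. Burges & Crisp, 1999). Suppose $\widetilde Q_{ij}=\langle\Phi_i,\Phi_j\rangle$ for $i\in I$ and $j\in[m]$, with the $\Phi_i$ in a real Hilbert space. The soft-margin loss is

$$
\mathcal L(\boldsymbol\beta)=\tfrac12\|\boldsymbol\beta\|^2+C\sum_{i=1}^m\bigl(1-y_i\langle\boldsymbol\beta,\Phi_i\rangle\bigr)_+ .
$$

**Proposition B.1.** *For every $\boldsymbol\alpha\in\mathcal S(\widetilde{\mathbf Q})$, the vector $\boldsymbol\beta=\sum_{j=1}^m y_j\alpha_j\Phi_j$ is the unique minimizer of $\mathcal L$. Its prediction $\langle\boldsymbol\beta,\Phi_t\rangle$ equals $p_t(\boldsymbol\alpha,\widetilde{\mathbf Q})$.*

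*Proof.* We have $1-y_i\langle\boldsymbol\beta,\Phi_i\rangle=-g_i$. Since $0\le\alpha_i\le C$, the inequality $Cz_+\ge\alpha_iz$ holds for all real $z$. By Eq. (6), it is an equality at $z=-g_i$. Hence, for every vector $\mathbf h$,

$$
C\bigl(-g_i-y_i\langle\mathbf h,\Phi_i\rangle\bigr)_+-C(-g_i)_+\ \ge\ -\alpha_iy_i\langle\mathbf h,\Phi_i\rangle .
$$

Summed over $i$, the right-hand sides give $-\langle\mathbf h,\boldsymbol\beta\rangle$. The quadratic term of $\mathcal L$ changes by $\langle\mathbf h,\boldsymbol\beta\rangle+\tfrac12\|\mathbf h\|^2$. Together these give $\mathcal L(\boldsymbol\beta+\mathbf h)-\mathcal L(\boldsymbol\beta)\ge\tfrac12\|\mathbf h\|^2$, which proves the first claim. The second follows by expanding $\langle\boldsymbol\beta,\Phi_t\rangle$. $\square$
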